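\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A Wiener criterion for approximate controllability]{A Wiener criterion for the approximate controllability of fractional evolution equations with non-instantaneous impulses in Banach spaces}
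\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, non-instantaneous impulses, Caputo derivative, Riesz capacity, cost of control}
\subjclass[2020]{93B05, 34K37, 34K45, 31C15}

\begin{abstract}
We study Caputo evolution equations of order $0<\alpha<1$ in a Banach space, with the lower limit of the derivative fixed at zero and controls in $\LL^q$, $1/\alpha<q<\infty$. The non-instantaneous impulses are either finite in number or accumulate at the final time, in which case the final state is a limit in mean. We assume a compact semigroup, a continuous uniformly bounded nonlinearity, which may contain a state-dependent delay, and continuous impulses with values in a compact convex set $K$. We prove that the system is approximately controllable if and only if its impulse-free linear part is approximately controllable and a Wiener series $W$, formed from Riesz capacities of the impulse set, converges. For targets away from $K$, the cost of control then lies between an exponential and a double exponential of $W$, with constants independent of the number and position of the impulses. Both rates occur. In particular, $m$ equally spaced impulses of length $\ell$ can be overcome at bounded cost exactly when $m\ell^{1-\alpha}$ stays bounded.
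\end{abstract}
\maketitle

\section{Introduction}\label{intro}

A non-instantaneous impulse prescribes the state of a system during a time interval $(t_k,\tau_k]$, after which the evolution resumes. Hern\'andez and O'Regan \cite{HO} introduced this model for interventions such as the administration of a drug. When the evolution is of fractional order, one must decide what the system remembers after an impulse. The derivative may be restarted at $\tau_k$, or its lower limit may be kept at zero. The corresponding notions of solution are discussed in \cite{AHO,FZW,SSX}. We keep the lower limit at zero.

Approximate controllability asks whether the final states of a system are dense in the state space. For fractional equations it is the natural property, since they cannot in general be driven to rest, see \cite{LZ,Pa} and the survey \cite{CCEM}. The usual approach to semilinear problems combines Mahmudov's resolvent condition \cite{M} with a fixed point theorem. In this way Arora, Mohan and Dabas \cite{AMD} obtained sufficient conditions for systems of order $\frac12<\alpha<1$ with finitely many non-instantaneous impulses and state-dependent delay in separable reflexive spaces. They treated the orders $1<\alpha<2$ in \cite{AMD2}. Asadzade and Mahmudov \cite{AM} gave necessary and sufficient resolvent conditions for linear fractional systems with instantaneous impulses in Hilbert spaces.

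In \cite{AMD} the target is approached during the interval that follows the last impulse, and the resolvent hypothesis is the one used for systems without impulses. This leaves open how much the impulses actually obstruct the control. Which impulse schedules can be overcome, and at what cost? As far as we know, this question has not been answered. For $\alpha=1$ it is of little interest, because an impulse with a prescribed value erases the past. For $\alpha<1$ the memory carries part of the effect of the control across each impulse, and the problem is to decide when enough of it survives.

We show that the answer is given by one number. Let $E$ be the union of the impulse intervals, let $T$ be the final time, and put
\begin{equation}\label{W}
W=\sum_{n=0}^{\infty}\frac{\capa\big(E\cap(T-2^{-n}T,\,T-2^{-n-1}T]\big)}{(2^{-n}T)^{1-\alpha}},
\end{equation}
where $\capa$ is the capacity associated with the kernel $|t-s|^{\alpha-1}$. Suppose that the semigroup is compact, the nonlinearity is continuous and uniformly bounded, and the impulses are continuous with values in a compact convex set $K$ (Assumption \ref{ass}). We prove the following.
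\begin{itemize}
\item The system is approximately controllable if and only if its impulse-free linear part is approximately controllable and $W<\infty$. If $W=\infty$, every trajectory approaches $K$, whatever the admissible control (Theorem \ref{main}).
\item If the linear part is approximately controllable, the cost of reaching a closed ball of positive radius disjoint from $K$ lies between $ce^{cW}-C$ and $\exp(e^{C(1+W)})$. The constants do not depend on the schedule. In finite dimensions the target is reached exactly, at cost at most $e^{C(1+W)}$ (Theorem \ref{cost}). For the heat equation the double exponential occurs (Example \ref{double}).
\end{itemize}
The second statement applies in particular to finite schedules, and determines which families of them can be overcome at bounded cost. Neither the number of impulses nor their total duration decides this. The first statement produces critical orders. For instance, impulses of length $\frac12k^{-5}$ ending at the times $1-1/k$, $k\ge2$, can be overcome at $T=1$ exactly when $\alpha<3/4$. No reflexivity or convexity property of the state space is used, and for linear systems with prescribed impulses the semigroup need not be compact.

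The series \eqref{W} has the form of Wiener's test for boundary regularity \cite{Wi}, and several of our tools are classical. We represent solutions by a stable subordinator, as in \cite{BM,To}. The relation between its hitting probabilities and capacity is due to Hawkes \cite{H}, and our proof of the required form follows Benjamini, Pemantle and Peres \cite{BPP}. Exponential estimates in terms of a Wiener sum go back to Maz'ya \cite{Ma}, and the critical size of periodic impulses is analogous to the critical size of holes in \cite{CM}. By themselves, these ideas decide only whether the control has some effect at time $T$. To obtain a dense set of final states at a uniform cost, we prove a lower bound for the lifetime of the killed subordinator that depends on the schedule only through $W$ (Lemma \ref{survival}). From it we construct explicit controls that produce the resolvent vectors $(z-\A)^{-1}\BB v$ with an error decaying faster than exponentially in $z$ (Lemma \ref{resolvent}). This decay absorbs the exponentially large coefficients of Hausdorff's inversion formula for the Laplace transform.

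The system under consideration is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm{D}_{0,t}^{\alpha}x(t)&=\A x(t)+\BB u(t)+f(t,x_{\rho(t,x_t)}),&& t\in(0,T)\setminus E,\\
x(t)&=h_k(t,x(t_k^-)),&& t\in(t_k,\tau_k],\\
x_0&=\psi,
\end{aligned}
\right.
\end{equation}
where
\begin{itemize}
\item $0<\alpha<1$, $J=[0,T]$, and $\A$ generates a $\mathrm C_0$-semigroup $\TT(\cdot)$ on a Banach space $\X\ne\{0\}$, with $\|\TT(s)\|\le Me^{\omega s}$ and $\omega\ge0$;
\item $\BB$ is a bounded operator from a Banach space $\UU$ to $\X$, and $u\in\LL^q(J;\UU)$ for a fixed $q\in(1/\alpha,\infty)$;
\item the \emph{schedule} $0=\tau_0<t_1<\tau_1<t_2<\dots<T$ has $m\in\{0,1,\dots,\infty\}$ impulses, and $E=\bigcup_k(t_k,\tau_k]$; we put $t_{m+1}=T$ if $m<\infty$ and require $t_k\to T$ if $m=\infty$;
\item $\psi:(-\infty,0]\to\X$ is the initial history, $x_t(\theta)=x(t+\theta)$ for $\theta\le0$, and $\rho(t,\cdot)\le t$.
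\end{itemize}

Section \ref{pre} contains the notion of solution and the assumptions. Section \ref{linear} treats the linear problem and constructs the controls. The two main theorems are proved in Section \ref{semilinear}. In Section \ref{application} we apply them to a fractional heat equation under three kinds of schedules.

\section{Preliminaries}\label{pre}

The letters $c$ and $C$ denote positive constants that may change from line to line. \emph{They never depend on the schedule.} We write $\|\cdot\|_q$ for norms in $\LL^q$ and $\chi_G$ for the indicator of $G$.

\begin{Def}
The fractional integral with lower limit $a$ and the Caputo derivative are
\[
I_a^{1-\alpha}x(t)=\frac1{\Gamma(1-\alpha)}\int_a^t(t-s)^{-\alpha}x(s)\dd s,\qquad
{}^C\mathrm D^\alpha_{0,t}x=\frac{\mathrm d}{\mathrm dt}I_0^{1-\alpha}\big(x-x(0)\big).
\]
\end{Def}

Let $(S_s)_{s\ge0}$ be the $\alpha$-stable subordinator, with $S_0=r$ under $\PP_r$ and $\EE_0e^{-\lambda S_s}=e^{-s\lambda^\alpha}$. We write $\PP_\pi$ when $S_0$ has law $\pi$. Put
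\[
\nu(y)=\frac{\alpha\, y^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad R(y)=y^{\alpha-1}\chi_{\{y>0\}},\qquad \sigma_a=\inf\{s\ge0:S_s\ge a\}.
\]
We use the following standard facts, see \cite[Chapters O and III]{Be}. The paths are right continuous and strictly increasing. Under $\PP_0$, the processes $(S_{a^\alpha s})$ and $(aS_s)$ have the same law. A fixed level $a>r$ is crossed by a jump $\PP_r$-almost surely. For Borel $\varphi\ge0$, predictable $H\ge0$ and $a>r$, the potential formula and the compensation formula read
\begin{align}
\EE_r\int_0^\infty\varphi(S_s)\dd s&=\frac1{\Gamma(\alpha)}\int R(y-r)\varphi(y)\dd y,\label{pot}\\
\EE_r\big[H_{\sigma_a}\varphi(S_{\sigma_a})\big]&=\EE_r\int_0^{\sigma_a}H_s\int_a^\infty\nu(y-S_s)\varphi(y)\dd y\dd s.\label{comp}
\end{align}
In particular $S_{\sigma_a}$ has a density, and $\EE_r\sigma_a\le a^\alpha/\Gamma(1+\alpha)$ for $r\ge0$. Markov's inequality gives
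\begin{equation}\label{tail}
\PP_r(\sigma_a>s)\le e^{\lambda a-s\lambda^\alpha},\qquad r\ge0,\ \lambda>0,
\end{equation}
so that $\sigma_a$ has all exponential moments.

Fix $\beta\in(1,\infty)$ whose conjugate exponent satisfies $\beta'<\alpha q$. By \eqref{pot} and H\"older's inequality, $\EE_r\int_0^{\sigma_T}\|g(T-S_s)\|^{\beta'}\dd s\le C\|g\|_q^{\beta'}$ for $r\in J$. Therefore every measurable process $H\ge0$ satisfies
\begin{equation}\label{holder}
\EE_r\int_0^{\sigma_T}H_s\|g(T-S_s)\|\dd s\le C\|g\|_q\Big(\EE_r\int_0^{\sigma_T}H_s^\beta\dd s\Big)^{1/\beta}.
\end{equation}

Let $p_s$ be the density of $S_s$ under $\PP_0$, and define
\begin{equation}\label{P}
\mathcal P(t)=\int_0^\infty p_s(t)\TT(s)\dd s=t^{\alpha-1}\int_0^\infty p_s(1)\TT(t^\alpha s)\dd s .
\end{equation}
This is the kernel denoted by $t^{\alpha-1}\widehat{\TT}_\alpha(t)$ in \cite{AMD}. Its Laplace transform is $(\lambda^\alpha-\A)^{-1}$. Since $p_s(1)/(\alpha s)$ is the density of $\sigma_1$, we have $\|\mathcal P(t)\|\le Ct^{\alpha-1}$ on $(0,T]$.

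\subsection{Mild solutions}
Let $\PC$ be the set of functions $x:[0,T)\to\X$ with $x(0)=\psi(0)$ that are continuous except possibly at the points $t_k$, where they are left continuous and have right limits. It carries the topology of uniform convergence on compact subsets of $[0,T)$. For $x\in\PC$, extended by $\psi$ to negative times, we write
\[
\mathcal N(x)(t)=f(t,x_{\rho(t,x_t)}).
\]
We denote by $\bar x$ the extension of $x$ by the constant $\psi(0)$. Splitting the fractional integral at $\tau_k$ gives, for $t\in(\tau_k,t_{k+1})$,
\[
{}^C\mathrm D^\alpha_{0,t}x(t)=\frac{\mathrm d}{\mathrm dt}I_{\tau_k}^{1-\alpha}x(t)-\int_{-\infty}^{\tau_k}\nu(t-r)\bar x(r)\dd r.
\]
Moreover $I^{1-\alpha}_{\tau_k}x(\tau_k^+)=0$, because $x$ is locally bounded. Between two impulses, \eqref{sys} is thus a Riemann--Liouville equation with zero initial value and a known memory term. Variation of constants leads to the following definition.

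\begin{Def}\label{mild}
A function $x\in\PC$ is a \emph{mild solution} of \eqref{sys} if $x(t)=h_k(t,x(t_k))$ on each $(t_k,\tau_k]$ and, with $g=\BB u+\mathcal N(x)$,
\begin{equation}\label{voc}
x(t)=\int_{\tau_k}^t\mathcal P(t-s)g(s)\dd s+\int_{\tau_k}^t\mathcal P(t-s)\int_{-\infty}^{\tau_k}\nu(s-r)\bar x(r)\dd r\dd s
\end{equation}
for $t\in(\tau_k,t_{k+1}]$, $t<T$, $k\ge0$. We denote the two terms by $\mathrm Q_kg(t)$ and $\mathrm H_kx(t)$.
\end{Def}

\begin{rem}
On $[0,t_1]$ this is the usual mild solution. After the first impulse it differs from the formula in \cite[Definition 2.6]{AMD}, which does not in general solve \eqref{sys}. Indeed, take $\X=\mathbb R$, $m=1$, $h_1(t,x)=t-t_1$, and let $\A$, $u$, $f$, $\psi$ vanish. That formula gives a Lipschitz function which is constant after $\tau_1$. Its Caputo derivative there equals $\big((t-t_1)^{1-\alpha}-(t-\tau_1)^{1-\alpha}\big)/\Gamma(2-\alpha)\neq0$. All our results refer to Definition \ref{mild}.
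\end{rem}

\subsection{Capacity of the impulse set}
For $0\le\phi\in\LL^1(\mathbb R)$, let
\[
\mathcal E(\phi)=\iint|y-y'|^{\alpha-1}\phi(y)\phi(y')\dd y\dd y'=2\int\phi\,(R*\phi).
\]
For a finite union $G$ of bounded nondegenerate intervals, the \emph{Riesz capacity} $\capa(G)$ is the supremum of $1/\mathcal E(\phi)$ over all probability densities $\phi$ on $G$. We set $\capa(\emptyset)=0$. The capacity is monotone and satisfies $\capa(G)\le(\operatorname{diam}G)^{1-\alpha}$. It is subadditive, as one sees by dropping the cross terms in $\mathcal E$ and using the Cauchy--Schwarz inequality.

It is convenient to measure time backwards from $T$. For $n\ge0$, put
\[
F=T-E,\quad a_n=2^{-n}T,\quad \Delta_n=[a_{n+1},a_n),\quad F_n=F\cap\Delta_n,\quad w_n=a_n^{\alpha-1}\capa(F_n).
\]
Each $F_n$ is a finite union of intervals that are closed on the left and open on the right. We have $0\le w_n\le1$ and $W=\sum_nw_n$. If $m<\infty$, then $W<\infty$. We denote by $\pi_n$ the uniform probability law on $\Delta_n$.

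\subsection{Controllability and assumptions}
When $m=\infty$, a solution is subject to impulses arbitrarily close to $T$, so we take its final value in the mean.

\begin{Def}
A mild solution $x$ has the \emph{final state} $x(T)\in\X$ if
\[
\lim_{\delta\downarrow0}\frac1\delta\int_{T-\delta}^T\|x(t)-x(T)\|\dd t=0.
\]
For $x_T\in\X$ and $\varepsilon\ge0$, the \emph{cost} $\mathcal C(x_T,\varepsilon)\in[0,\infty]$ is the infimum of $\|u\|_q$ over all controls for which some mild solution has a final state with $\|x(T)-x_T\|\le\varepsilon$. The system is \emph{approximately controllable} if $\mathcal C(x_T,\varepsilon)<\infty$ for all $x_T\in\X$ and $\varepsilon>0$.
\end{Def}

For $m<\infty$ the final state is the ordinary limit at $T$, by Lemma \ref{rep} below.

\begin{Ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(H0)] The linear span of $\{\TT(s)\BB v:s>0,\ v\in\UU\}$ is dense in $\X$.
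\item[(H1)] $\TT(s)$ is compact for $s>0$.
\item[(H2)] There is $\gamma\in\LL^q(J)$ such that, for every $x\in\PC$, the function $\mathcal N(x)$ is well defined, strongly measurable and satisfies $\|\mathcal N(x)(t)\|\le\gamma(t)$ a.e. If $x^n\to x$ in $\PC$, then $\mathcal N(x^n)\to\mathcal N(x)$ a.e.
\item[(H3)] The maps $h_k:[t_k,\tau_k]\times\X\to\X$ are continuous and take their values in one nonempty compact convex set $K$.
\end{enumerate}
\end{Ass}

The delay and the phase space enter only through (H2). Condition (H0) is equivalent to the approximate controllability of the linear system without impulses, see Remark \ref{remH0}.

\section{Linear Control Problem}\label{linear}

In this section the semigroup need not be compact. Let $g\in\LL^q(J;\X)$. Let $\eta:E\cup(-\infty,0]\to\X$ be bounded, uniformly continuous on each impulse interval, and equal to $\psi(0)$ on $(-\infty,0]$. We consider
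\begin{equation}\label{lin}
{}^C\mathrm D^\alpha_{0,t}x=\A x+g\ \text{ on }(0,T)\setminus E,\qquad x=\eta\ \text{ on }E\cup\{0\},
\end{equation}
with mild solutions defined by \eqref{voc}. Introduce the lifetime
\[
\zeta=\inf\{s\ge0:S_s\in F\cup[T,\infty)\}\le\sigma_T.
\]

\begin{lem}\label{rep}
The problem \eqref{lin} has a unique mild solution $x\in\PC$. For $0<r\le T$,
\begin{equation}\label{FK}
x(T-r)=\EE_r\Big[\TT(\zeta)\eta(T-S_\zeta)+\int_0^\zeta\TT(s)g(T-S_s)\dd s\Big].
\end{equation}
If $m<\infty$, then $x$ extends continuously to $T$ and \eqref{FK} also holds for $r=0$.
\end{lem}

\begin{proof}
Formula \eqref{voc} determines $x$ on one interval after another. Since $\|\mathcal P\|\in\LL^{q'}(J)$, the operator $\mathrm Q_k$ is bounded from $\LL^q$ to $\mathrm C([\tau_k,t_{k+1}];\X)$. Let $t\in(\tau_k,t_{k+1}]$ and $a=t-\tau_k$. By \eqref{P}, \eqref{comp} and scaling,
\begin{align}
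\mathrm Q_kg(t)&=\EE_0\int_0^{\sigma_a}\TT(s)g(t-S_s)\dd s,\label{Qk}\\
\mathrm H_kx(t)&=\EE_0\big[\TT(\sigma_a)\bar x(t-S_{\sigma_a})\big]
=\EE_0\big[\TT(a^\alpha\sigma_1)\,\bar x\big(\tau_k-a(S_{\sigma_1}-1)\big)\big].\label{Hk}
\end{align}
By induction, $\bar x$ is bounded and left continuous on $(-\infty,\tau_k]$, with finitely many discontinuities. As $S_{\sigma_1}$ has a density, dominated convergence shows that $\mathrm H_kx$ is continuous on $[\tau_k,t_{k+1}]$, with value $x(\tau_k)$ at $\tau_k$, and that
\begin{equation}\label{Hbound}
\sup_{[\tau_k,t_{k+1}]}\|\mathrm H_kx\|\le C\sup_{[0,\tau_k]}\|x\|.
\end{equation}
This proves the assertions on continuity.

The expectation in \eqref{FK} exists by \eqref{tail} and \eqref{holder}. As a function of $t=T-r$, it equals $\eta$ on $E\cup(-\infty,0]$, where $\zeta=0$. For $t\in(\tau_k,t_{k+1}]$ we have $\zeta\ge\sigma_{T-\tau_k}$. The strong Markov property at $\sigma_{T-\tau_k}$, together with \eqref{Qk} and \eqref{Hk}, shows that this function satisfies \eqref{voc}. Hence it coincides with $x$.
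\end{proof}

The next lemma is a form of the classical capacity estimate for hitting probabilities (cf.\ \cite{BPP,H}). We include its short proof.

\begin{lem}\label{hit}\leavevmode
\begin{enumerate}
\item[(i)] If $\pi=\delta_0$ or $\pi=\pi_n$ for some $n$, then $\PP_\pi(S\text{ hits }F_j)\le 8w_j/\alpha$ for all $j$.
\item[(ii)] Let $\mathcal B$ be a finite set of indices with $\sum_{j\in\mathcal B}w_j\ge1$, and let $0\le r\le a_j/4$ for all $j\in\mathcal B$. Then $\PP_r\big(S\text{ hits }\bigcup_{j\in\mathcal B}F_j\big)\ge1/32$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $R*\pi\le\alpha^{-1}(a_j/4)^{\alpha-1}$ on $\Delta_j$. Indeed, for $\delta_0$ and for $\pi_n$ with $n\ge j+2$, the support of $\pi$ is at distance at least $a_j/4$ from $\Delta_j$. For $n=j,j+1$, use $R*\pi_n\le|\Delta_n|^{\alpha-1}/\alpha$. For $n<j$, the function $R*\pi_n$ vanishes on $\Delta_j$.

The process first enters $F_j$ either at time zero or at the passage time of one of finitely many left endpoints. So the entrance position has a density $\phi$ on $F_j$, and $\|\phi\|_1$ is the hitting probability. By \eqref{pot} and the strong Markov property, $R*\phi=R*\pi$ a.e.\ on $F_j$. Thus
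\[
\|\phi\|_1^2\le\capa(F_j)\,\mathcal E(\phi)=2\capa(F_j)\int\phi\,(R*\pi)\le\frac8\alpha w_j\|\phi\|_1 .
\]

(ii) After discarding the even or the odd indices, we may assume that distinct indices differ by at least two and that $V=\sum_{\mathcal B}w_j\ge\frac12$. Choose $\phi_j\ge0$ on $F_j$ with $\|\phi_j\|_1=\capa(F_j)$ and $\mathcal E(\phi_j)\le2\capa(F_j)$. Put $\phi=\sum_{\mathcal B}\phi_j$ and $Z=\Gamma(\alpha)\int_0^\infty\phi(S_s)\dd s$. For $y\in F_j$ and $y'\in F_i$ with $i\le j-2$, we have
\[
a_j^{\alpha-1}\le R(y-r)\le4a_j^{\alpha-1},\qquad R(y'-y)\le4a_i^{\alpha-1}.
\]
Hence \eqref{pot} and the Markov property give $\EE_rZ\ge V$ and
\[
\EE_rZ^2=2\iint R(y-r)R(y'-y)\phi(y)\phi(y')\dd y\dd y'\le8V+16V^2\le32V^2.
\]
By the Cauchy--Schwarz inequality, $\PP_r(Z>0)\ge1/32$.
\end{proof}

\begin{lem}\label{final}
If $W<\infty$, the solution of \eqref{lin} has a final state, which is given by \eqref{FK} with $r=0$.
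\end{lem}

\begin{proof}
We may assume that $m=\infty$. By Lemma \ref{hit}(i) and the Borel--Cantelli lemma, $\PP_0$-almost every path hits only finitely many $F_j$. So $S_\zeta\in F\cup[T,\infty)$, and \eqref{FK} with $r=0$ defines a vector $x(T)$.

Let $x^N$ be the solution with the same data in which only the first $N$ impulses are kept. The integrands in \eqref{FK} for $x$ and $x^N$ agree outside the event $\Omega_N$ that $S$ hits $F\cap[0,T-t_{N+1})$. By Lemma \ref{hit}(i), $\PP_\pi(\Omega_N)\le\epsilon_N$ for all $\pi\in\{\delta_0,\pi_0,\pi_1,\dots\}$, where $\epsilon_N\to0$ is $8/\alpha$ times a tail of $\sum w_j$. Use \eqref{holder} with $H_s=e^{\omega s}\chi_{\Omega_N}$, followed by the Cauchy--Schwarz inequality, \eqref{tail} and Jensen's inequality. For all these $\pi$ we obtain
\[
\int\|x(T-r)-x^N(T-r)\|\,\pi(\mathrm dr)\le C\big(\sup\|\eta\|+\|g\|_q\big)\epsilon_N^{1/(2\beta)}.
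\]
Each $x^N$ is continuous at $T$. Letting first $n$ and then $N$ tend to infinity, we find $\int\|x(T-r)-x(T)\|\,\pi_n(\mathrm dr)\to0$. Summation over the intervals $\Delta_n$ that meet $(0,\delta)$ completes the proof.
\end{proof}

We next show that a large Wiener sum suppresses the forcing term. For $r\in J$, let $W_r$ be the sum of the $w_n$ with $a_n\ge4r$. Thus $W_r\to W_0=W$ as $r\downarrow0$.

\begin{lem}\label{collapse}
Let $\eta(E)\subset K$, where $K$ is nonempty, compact and convex. Suppose that $r>0$ or $W<\infty$. Then the solution of \eqref{lin} satisfies
\[
\dist(x(T-r),K)\le\varpi(W_r)+Ce^{-cW_r}\|g\|_q.
\]
Here $\varpi(V)\to0$ as $V\to\infty$, and $\varpi$ depends only on $\alpha$, $T$, $\A$, $K$ and $\psi(0)$.
\end{lem}

\begin{proof}
Write $V=W_r<\infty$.

\noindent\textbf{Step (1):} \emph{We have}
\begin{equation}\label{short}
\PP_r(S_\zeta\notin F)+\EE_r\zeta\le Ce^{-cV}.
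\end{equation}
Let $\varrho=63/64$, and fix an integer $N\ge2$ with $8\sum_{l\ge1}(2^{-\alpha N}/\varrho)^l\le1/64$. Put $n_1=\lfloor V/2\rfloor$. Since $w_n\le1$, the indices $n\ge n_1$ with $a_n\ge4r$ have total weight at least $V/2$. Among them, form successive blocks $\mathcal B_i=\{n_i,\dots,n_i'\}$ of weight between $1$ and $2$, with $n_{i+1}=n_i'+N+1$. This produces $i_*\ge V/(2N+4)-1$ blocks.

Let $b_i=a_{n_i'}/4$. Let $\kappa_i$ be the supremum, over starting points in $[0,b_i]$, of the probability of missing all $F_j$ with $j\in\mathcal B_1\cup\dots\cup\mathcal B_i$. Put $b_0=\infty$ and $\kappa_0=1$. Start from $r'\in[0,b_i]$ and let $a=a_{n_i}$. At time $\sigma_a$ the process has passed the block $\mathcal B_i$, and it has missed that block with probability at most $31/32$, by Lemma \ref{hit}(ii). For $1\le l<i$ we have $b_{i-l}\ge2^{l(N+1)-2}a$, so \eqref{comp} yields
\[
\PP_{r'}(S_{\sigma_a}>b_{i-l})\le\frac{a^\alpha(b_{i-l}-a)^{-\alpha}}{\Gamma(1+\alpha)\Gamma(1-\alpha)}\le8\cdot2^{-\alpha Nl}.
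\]
We distinguish the cases $S_{\sigma_a}\le b_{i-1}$ and $b_{i-l}<S_{\sigma_a}\le b_{i-l-1}$. The strong Markov property gives
\[
\kappa_i\le\frac{31}{32}\kappa_{i-1}+8\sum_{l=1}^{i-1}2^{-\alpha Nl}\kappa_{i-1-l},
\]
and hence $\kappa_i\le\varrho^i$ by induction. The event $\Omega$ that $S$ misses $F\cap[0,a_{n_1})$ therefore satisfies $\PP_r(\Omega)\le\kappa_{i_*}\le Ce^{-cV}$. Outside $\Omega$ we have $S_\zeta\in F$ and $\zeta\le\sigma_{a_{n_1}}$. Thus $\EE_r\zeta\le Ca_{n_1}^\alpha+\big(\EE_r\sigma_T^2\cdot\PP_r(\Omega)\big)^{1/2}$, and \eqref{short} follows.

\noindent\textbf{Step (2):} \emph{Estimate of the two terms in \eqref{FK}.} By \eqref{holder}, the Cauchy--Schwarz inequality and \eqref{tail}, the second term has norm at most $C\|g\|_q(\EE_r\zeta)^{1/(2\beta)}$. For the first term, let $\tilde\eta$ equal $\eta(T-S_\zeta)$ when $S_\zeta\in F$, and a fixed point of $K$ otherwise. Then $\EE_r\tilde\eta\in K$. Take $\delta=e^{-cV/2}$, with $c$ from \eqref{short}. The event $\{S_\zeta\notin F\}\cup\{\zeta>\delta\}$ has probability at most $C\delta$. Therefore
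\[
\EE_r\|\TT(\zeta)\eta(T-S_\zeta)-\tilde\eta\|\le\sup_{s\le\delta,\ y\in K}\|\TT(s)y-y\|+C\delta^{1/2}=:\varpi(V).
\]
Since $K$ is compact, $\varpi(V)\to0$.
\end{proof}

In the opposite direction, we need the process to survive for arbitrarily long times with a probability controlled by $W$. A bound on $W$ does not guarantee an impulse-free interval of any given length, so we cannot confine the process to such an interval. We use analyticity in $s$ instead. Put $\zeta_n=\min\{\zeta,\sigma_{a_n}\}$.

\begin{lem}\label{survival}
If $W<\infty$, there is an index $n$ such that $a_n\ge Te^{-CW}$ and
\[
\PP_0(\zeta_n>s)\ge\exp\Big(-C(1+W)-C\big(s/a_n^\alpha\big)^{1/(1-\alpha)}\Big)\qquad\text{for all }s\ge0.
\]
\end{lem}

\begin{proof}
Let $\epsilon_0=\alpha/64$, and choose $\theta>0$ with $\PP_0(S_\theta<\frac14)\ge\frac34$. If $n\le n'$ and $w_n+\dots+w_{n'}\le\epsilon_0$, then
\begin{equation}\label{quarter}
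\PP_{\pi_{n'}}(\zeta_n>\theta a_n^\alpha)\ge\frac12\cdot\frac34-\frac18=\frac14.
\end{equation}
Indeed, $S_0<3a_n/4$ with probability at least $\frac12$. Independently, $S_{\theta a_n^\alpha}-S_0<a_n/4$ with probability at least $\frac34$. By Lemma \ref{hit}(i), the set $F_n\cup\dots\cup F_{n'}$ is hit with probability at most $\frac18$. The same bound holds under $\PP_0$ if $\sum_{j\ge n}w_j\le\epsilon_0$.

\noindent\textbf{Step (1):} \emph{The numbers $G_n=a_n^{-\alpha}\EE_0\zeta_n$ satisfy $G_n\ge e^{-C(1+W)}$ for all $n$.} Let $\sigma=\sigma_{a_{j+1}}$, and let $\varphi\ge0$ vanish outside $\Delta_j$. Formula \eqref{comp} with $H_s=\chi_{\{s\le\zeta\}}$ gives
\begin{equation}\label{jump}
\EE_0\big[\varphi(S_\sigma);\,\sigma\le\zeta\big]\ge\nu(a_j)\,\EE_0\zeta_{j+1}\int_{\Delta_j}\varphi=c\,G_{j+1}\int\varphi\dd\pi_j.
\end{equation}
Take $j=n'$ and $\varphi(y)=\EE_y\zeta_n$ on $\Delta_{n'}$. By the strong Markov property and \eqref{quarter}, there is $c_1\in(0,1]$, depending only on $\alpha$, such that
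\[
G_n\ge c_1G_{n'+1}\ \text{ if }\sum_{j=n}^{n'}w_j\le\epsilon_0,\qquad G_n\ge c_1\ \text{ if }\sum_{j\ge n}w_j\le\epsilon_0.
\]
Also $G_j\ge2^{-\alpha}G_{j+1}$ for every $j$, because $\zeta_j\ge\zeta_{j+1}$. If $l\ge n$ is the first index with $w_n+\dots+w_l>\epsilon_0$, it follows that $G_n\ge c_12^{-\alpha}G_{l+1}$. After at most $W/\epsilon_0$ such steps, the remaining tail has weight at most $\epsilon_0$. This proves the claim.

\noindent\textbf{Step (2):} \emph{Survival inside one interval $\Delta_n$.} Choose $n\le W/\epsilon_0$ with $w_n\le\epsilon_0$. Then $a_n\ge Te^{-CW}$. Let $D=\Delta_n\setminus F$ and $\mu(s)=\PP_{\pi_n}(\zeta_n>s)$. On $\LL^2(\mathbb R)$, the transition operator $\Pi_s$ of $S$ is the Fourier multiplier $\exp(-s(-i\xi)^\alpha)$. It is a holomorphic family of contractions on the sector $\Sigma=\{s\neq0:|\arg s|<(1-\alpha)\pi/2\}$. Hence
\[
\mu_N(s)=|\Delta_n|^{-1}\big\langle(\chi_D\Pi_{s/N})^N\chi_D,\chi_D\big\rangle
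\]
is holomorphic on $\Sigma$ and bounded by $1$. For $s>0$, it is the $\PP_{\pi_n}$-probability that $S_{ls/N}\in D$ for $l=0,\dots,N$. Both $D$ and its complement are unions of intervals open on the right. A path that lies in one of these sets at some time therefore stays there for a positive time, and so $\mu_N(s)\to\mu(s)$. By Vitali's theorem, $\mu$ extends holomorphically to $\Sigma$, with $|\mu|\le1$.

Let $s>s_0:=\theta a_n^\alpha$. The function $\xi\mapsto\mu\big(s(\sin\xi)^{1-\alpha}\big)$ is holomorphic and bounded by $1$ for $0<\operatorname{Re}\xi<\pi$. On the line $\operatorname{Re}\xi=\pi/2$ it is bounded by $\mu(s)$, because $\sin\xi\ge1$ there and $\mu$ is nonincreasing. Define $\xi_0\in(0,\pi/2)$ by $\sin\xi_0=(s_0/s)^{1/(1-\alpha)}$. The three lines theorem and \eqref{quarter} give $\frac14\le\mu(s_0)\le\mu(s)^{2\xi_0/\pi}$. Since $\xi_0\ge\sin\xi_0$, and since $\mu\ge\frac14$ on $[0,s_0]$, we get
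\[
\mu(s)\ge\tfrac14\exp\big(-C(s/a_n^\alpha)^{1/(1-\alpha)}\big),\qquad s\ge0.
\]

\noindent\textbf{Step (3):} \emph{Conclusion.} Apply \eqref{jump} with $j=n$ and $\varphi(y)=\PP_y(\zeta_n>s)$ on $\Delta_n$. This gives $\PP_0(\zeta_n>s)\ge cG_{n+1}\mu(s)$, and Steps (1) and (2) finish the proof.
\end{proof}

For $W<\infty$, the contribution of the control to the final state is
\[
Lu=\EE_0\int_0^\zeta\TT(s)\BB u(T-S_s)\dd s.
\]
We now construct scalar profiles for which $L$ can be computed explicitly. They do not depend on $\A$ or $\BB$.

\begin{lem}\label{resolvent}
Let $W<\infty$, and let $a=a_n$ be given by Lemma \ref{survival}. For every $z\ge\max\{\omega+1,a^{-\alpha}\}$ there is $\vartheta_z\in\LL^\infty(J)$ such that, for all $v\in\UU$,
\[
\|\vartheta_z\|_\infty\le e^{C(1+W)+Caz^{1/\alpha}},\qquad
\|L(\vartheta_zv)-(z-\A)^{-1}\BB v\|\le e^{C(1+W)-caz^{1/\alpha}}\|v\|.
\]
\end{lem}

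\begin{proof}
Let $\Theta(s)=\PP_0(\zeta_n>s)$, and define
\[
Y_z(r)=\EE_r\int_0^{\zeta_n}e^{zs}\dd s,\qquad\vartheta_z(t)=\frac{Y_z(T-t)}{Y_z(0)}.
\]
Since $Y_z(r)=0$ for $r\ge a$, the Markov property gives
\[
\EE_0\big[Y_z(S_s);\,s<\zeta\big]=\int_s^\infty e^{z(\tau-s)}\Theta(\tau)\dd\tau=e^{-zs}Y_z(0)-\int_0^se^{-z(s-\tau)}\Theta(\tau)\dd\tau.
\]
Multiply by $\TT(s)\BB v/Y_z(0)$ and integrate over $s>0$. By Fubini's theorem,
\begin{equation}\label{exact}
L(\vartheta_zv)=(z-\A)^{-1}\Big[\BB v-\frac1{Y_z(0)}\int_0^\infty\Theta(\tau)\TT(\tau)\BB v\dd\tau\Big].
\end{equation}
By \eqref{tail} and $z\ge\omega+1$, the error term has norm at most $C\|v\|/Y_z(0)$.

Put $\Lambda=az^{1/\alpha}\ge1$ and $s=\epsilon a^\alpha\Lambda^{1-\alpha}$, so that $zs=\epsilon\Lambda$. Lemma \ref{survival} yields
\[
Y_z(0)\ge\frac s2e^{zs/2}\Theta(s)\ge\frac{\epsilon a^\alpha}2\exp\Big(-C(1+W)+\Big(\frac\epsilon2-C\epsilon^{1/(1-\alpha)}\Big)\Lambda\Big).
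\]
Fix $\epsilon>0$ so small that the coefficient of $\Lambda$ is positive. As $a\ge Te^{-CW}$, we obtain $Y_z(0)\ge e^{-C(1+W)+c\Lambda}$, which proves the second estimate. Finally, \eqref{tail} with $\lambda^\alpha=2z$ gives $Y_z(r)\le\exp(2^{1/\alpha}\Lambda)$ for all $r\ge0$. This proves the first estimate.
\end{proof}

\begin{theorem}\label{select}
Assume \textup{(H0)}. Let $Y\subset\X$ be compact and let $\varepsilon>0$. There is a constant $C$ with the following property. For every schedule with $W<\infty$ there is a continuous map $\mathcal V:Y\to\LL^\infty(J;\UU)$ such that
\[
\|L\mathcal V(y)-y\|\le\varepsilon,\qquad\|\mathcal V(y)\|_\infty\le\exp\big(e^{C(1+W)}\big),\qquad y\in Y.
\]
If $\dim\X<\infty$, one can achieve $L\mathcal V(y)=y$ and $\|\mathcal V(y)\|_\infty\le e^{C(1+W)}$.
\end{theorem}

\begin{proof}
\textbf{Step (1):} \emph{A target $y=\TT(s)\BB v$ with $s>0$.} We use an inversion formula of Hausdorff type (cf.\ \cite[Chapter III]{Wid}). For a large integer $N$, let $j=\lceil Ne^{-s}\rceil$, and let $Z_N$ be a random variable with the beta density $j\binom Nj\xi^{j-1}(1-\xi)^{N-j}$ on $(0,1)$. Then
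\[
y_N:=\EE\big[\TT(-\log Z_N)\BB v\big]=j\binom Nj\int_0^\infty e^{-j\tau}(1-e^{-\tau})^{N-j}\TT(\tau)\BB v\dd\tau.
\]
By the binomial theorem,
\[
y_N=\sum_{i=j}^Nc_{N,i}(i-\A)^{-1}\BB v,\qquad\sum_{i=j}^N|c_{N,i}|\le N4^N.
\]
As $N\to\infty$, $Z_N\to e^{-s}$ in probability. For a fixed integer $l>\omega$, the moments
\[
\EE Z_N^{-l}=\frac{N(N-1)\cdots(N-l+1)}{(j-1)(j-2)\cdots(j-l)}
\]
stay bounded. Since $\|\TT(-\log Z_N)\|\le MZ_N^{-\omega}$, uniform integrability gives $y_N\to y$. This convergence does not involve the schedule.

Now take $N=\lceil e^{C_1(1+W)}\rceil$ and $u=\sum_{i=j}^Nc_{N,i}\vartheta_iv$. Since $a\ge Te^{-CW}$ and $1/\alpha>1$, we have $aj^{1/\alpha}/N\to\infty$ as $C_1\to\infty$, uniformly over all schedules. For large $C_1$, Lemma \ref{resolvent} thus applies to every $i\ge j$, and
\[
\|Lu-y_N\|\le N4^Ne^{C(1+W)-caj^{1/\alpha}}\|v\|.
\]
The right-hand side tends to zero as $C_1\to\infty$, again uniformly. So $\|Lu-y\|\le\varepsilon$ for a value of $C_1$ independent of the schedule. For this value,
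\[
\|u\|_\infty\le N4^Ne^{C(1+W)+CTN^{1/\alpha}}\|v\|\le\exp\big(e^{C_2(1+W)}\big),
\]
with $C_2$ independent of the schedule.

\noindent\textbf{Step (2):} \emph{A compact set of targets.} By linearity and (H0), the conclusion of Step (1) holds for every $y\in\X$. Cover $Y$ by finitely many open balls of radius $\varepsilon/2$ with centres $y^i$, and take a subordinate partition of unity $(\lambda_i)$ on $Y$. Choose controls $u_i$ as above with $\|Lu_i-y^i\|\le\varepsilon/2$. Then $\mathcal V(y)=\sum_i\lambda_i(y)u_i$ has the required properties.

\noindent\textbf{Step (3):} \emph{The case $d=\dim\X<\infty$.} By (H0) and the Cayley--Hamilton theorem, there are linear maps $v_i:\X\to\UU$ with $y=\sum_{i=0}^{d-1}\A^i\BB v_i(y)$. Inverting a Vandermonde matrix, choose numbers $b_{ij}$ with $\sum_{j=1}^db_{ij}j^{-l-1}=\delta_{il}$ for $0\le i,l<d$. The Neumann series gives
\[
z^{i+1}\sum_{j=1}^db_{ij}(jz-\A)^{-1}=\A^i+O(1/z)\qquad\text{as }z\to\infty.
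\]
Define $z$ by $az^{1/\alpha}=C_1(1+W)$, where $C_1\ge1$ is large, and put
\[
\mathcal V_0y=\sum_{i,j}z^{i+1}b_{ij}\vartheta_{jz}v_i(y).
\]
We have $z\ge(C_1/T)^\alpha$ and $z^d\le C_1^de^{C(1+W)}$. By Lemma \ref{resolvent},
\[
\|L\mathcal V_0-\mathrm I\|\le C/z+C_1^de^{(C-cC_1)(1+W)},
\]
with $c$ and $C$ independent of $C_1$. This is at most $\frac12$ for a value of $C_1$ independent of the schedule. For that value, the same lemma gives $\|\mathcal V_0\|\le e^{C_2(1+W)}$. Take $\mathcal V=\mathcal V_0(L\mathcal V_0)^{-1}$.
\end{proof}

\section{Approximate Controllability of the Semilinear Impulsive System}\label{semilinear}

We first estimate the cost. The criterion for approximate controllability is then a short consequence.

\begin{theorem}\label{cost}
Assume \textup{(H0)--(H3)} and $W<\infty$. Let $x_T\in\X$ and $\varepsilon\ge0$.
\begin{enumerate}
\item[(i)] If $\varepsilon>0$, then $\mathcal C(x_T,\varepsilon)\le\exp\big(e^{C(1+W)}\big)$.
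\item[(ii)] If $\dim\X<\infty$, then $\mathcal C(x_T,0)\le e^{C(1+W)}$.
\item[(iii)] If $\dist(x_T,K)>\varepsilon$, then $\mathcal C(x_T,\varepsilon)\ge ce^{cW}-C$.
\end{enumerate}
The constants depend only on $\alpha$, $q$, $T$, $\A$, $\BB$, $K$, $\gamma$, $\psi(0)$, $x_T$ and $\varepsilon$. If $f=0$ and the $h_k$ do not depend on the state, \textup{(H1)} can be omitted.
\end{theorem}

\begin{proof}
\textbf{Step (1):} \emph{The solution operator.} For $g\in\LL^q(J;\X)$, the relation \eqref{voc} and the impulse conditions $x=h_k(\cdot,x(t_k))$ determine a function $\mathcal Sg\in\PC$, interval by interval. By (H3), the map $y\mapsto h_k(\cdot,y)$ is continuous from $\X$ to $\mathrm C([t_k,\tau_k];\X)$. Together with \eqref{Hbound} and the boundedness of $\mathrm Q_k$, this shows by induction that $\mathcal S:\LL^q\to\PC$ is continuous.

Under (H1), the semigroup is norm continuous for $s>0$. By \eqref{P}, $\mathcal P$ is then norm continuous on $(0,T]$, and its values are compact operators. It is therefore a limit in $\LL^{q'}$ of step functions with compact values. For a step kernel of this kind, the convolution operator from $\LL^q$ to $\mathrm C([\tau_k,t_{k+1}];\X)$ is compact by the Arzel\`a--Ascoli theorem. Hence $\mathrm Q_k$ is compact (cf.\ \cite[Lemma 3.2]{AMD} for $q=2$). Induction on $k$ and a diagonal argument show that $\mathcal S$ maps bounded sets to relatively compact sets.

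\noindent\textbf{Step (2):} \emph{The uncontrolled part of the final state.} For $x\in\PC$, let $\eta_x$ equal $h_k(\cdot,x(t_k))$ on $(t_k,\tau_k]$ and $\psi(0)$ on $(-\infty,0]$. Put
\[
\mathcal D(x)=\EE_0\big[\TT(\zeta)\eta_x(T-S_\zeta)\big]+\EE_0\int_0^\zeta\TT(s)\mathcal N(x)(T-S_s)\dd s.
\]
By (H2), (H3), \eqref{holder} and dominated convergence, the maps $\mathcal N:\PC\to\LL^q$ and $\mathcal D:\PC\to\X$ are continuous. By Lemma \ref{final}, every mild solution of \eqref{sys} satisfies
\begin{equation}\label{split}
x(T)=\mathcal D(x)+Lu.
\end{equation}

We claim that $\mathcal D$ takes its values in a compact set $K_1$ independent of the schedule. For any $s_1>0$, the first term of $\mathcal D(x)$ lies within $C\,\EE_0[e^{\omega\sigma_T};\sigma_T>s_1]$ of the closed convex hull of
\[
\{0\}\cup\{\TT(s)y:0\le s\le s_1,\ y\in K\cup\{\psi(0)\}\}.
\]
This hull is compact, and the error tends to zero as $s_1\to\infty$. The second term has the form $\int_0^\infty\TT(s)y(s)\dd s$, where
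\[
\|y(s)\|\le\bar\gamma(s):=\EE_0[\gamma(T-S_s);\,s<\sigma_T].
\]
By \eqref{holder}, $\int_0^\infty e^{\omega s}\bar\gamma(s)\dd s<\infty$. For any $\delta\in(0,1)$, the second term therefore lies within $C\int_0^\delta\bar\gamma$ of the image of a fixed ball under the compact operator $\TT(\delta)$. So the values of $\mathcal D$, taken over all schedules and all admissible $f$, $\rho$, $h_k$, form a totally bounded set. This proves the claim.

\noindent\textbf{Step (3):} \emph{The upper bounds.} Apply Theorem \ref{select} with $Y=x_T-K_1$, and define
\[
\Psi(g)=\mathcal N(\mathcal Sg)+\BB\,\mathcal V\big(x_T-\mathcal D(\mathcal Sg)\big),\qquad g\in\LL^q(J;\X).
\]
The range of $\Psi$ lies in a closed ball. By Steps (1) and (2), $\Psi$ is continuous and maps this ball to a relatively compact set. Schauder's theorem gives a fixed point $g$. Then $x=\mathcal Sg$ is a mild solution for the control $u=\mathcal V(x_T-\mathcal D(x))$. By \eqref{split}, we have $\|x(T)-x_T\|\le\varepsilon$, and $x(T)=x_T$ in the finite-dimensional case. The bounds on $\mathcal V$ give (i) and (ii).

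If $f=0$ and the $h_k$ do not depend on the state, then $\mathcal D$ is constant and consists of its first term only. No fixed point is needed, and (H1) is not used.

\noindent\textbf{Step (4):} \emph{The lower bound.} Let $\delta=\dist(x_T,K)-\varepsilon>0$, and suppose that $\|x(T)-x_T\|\le\varepsilon$. Lemma \ref{collapse} with $r=0$ gives
\[
\delta\le\varpi(W)+Ce^{-cW}\big(1+\|u\|_q\big).
\]
For $W$ beyond a fixed threshold we have $\varpi(W)\le\delta/2$, and (iii) follows. Below this threshold, (iii) holds after enlarging $C$.
\end{proof}

\begin{theorem}[Wiener criterion]\label{main}
Assume \textup{(H1)--(H3)}. The system \eqref{sys} is approximately controllable if and only if \textup{(H0)} holds and $W<\infty$. If $W=\infty$, then
\[
\dist(x(t),K)\to0\quad\text{as }t\uparrow T
\]
for every $u\in\LL^q(J;\UU)$ and every corresponding mild solution. If $f=0$ and the $h_k$ do not depend on the state, \textup{(H1)} can be omitted.
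\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{cost}(i). If $W=\infty$, then $W_r\to\infty$ as $r\downarrow0$, and Lemma \ref{collapse} with $g=\BB u+\mathcal N(x)$ gives $\dist(x(t),K)\to0$. All final states then belong to the compact set $K\ne\X$. Finally, suppose that $W<\infty$ and that the closed span $\X_0$ of the vectors in (H0) is a proper subspace. The range of $L$ lies in $\X_0$, and $\mathcal D$ is bounded. By \eqref{split}, the final states remain within a fixed distance of $\X_0$, so they are not dense.
\end{proof}

\begin{rem}\label{remH0}
The case $m=0$, $f=0$ of Theorem \ref{main} shows that (H0) is equivalent to the approximate controllability of ${}^C\mathrm D^\alpha_{0,t}x=\A x+\BB u$. In the setting of \cite{AMD}, it is therefore equivalent to the resolvent condition used there, by \cite[Lemma 3.4]{AMD}.
\end{rem}

\begin{rem}\label{uniform}
Consider a family of systems satisfying (H0)--(H3) with the same $\alpha$, $q$, $T$, $\A$, $\BB$, $K$, $\gamma$ and $\psi(0)$. By the two theorems, $\mathcal C(x_T,\varepsilon)$ is bounded over the family for every $x_T$ and every $\varepsilon>0$ if and only if $W$ is bounded over the family. A simple sufficient condition comes from the subadditivity of the capacity:
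\[
W\le\sum_k(\tau_k-t_k)^{1-\alpha}\sum_{n:\,a_n>T-\tau_k}a_n^{\alpha-1}\le C\sum_k\Big(\frac{\tau_k-t_k}{T-\tau_k}\Big)^{1-\alpha}.
\]
\end{rem}

\begin{rem}
The memory is essential for these results. If the derivative is restarted at $\tau_k$, then $x(t)=\EE_0[\TT(\sigma_{t-\tau_k})x(\tau_k)]+\mathrm Q_kg(t)$ between impulses, with $x(\tau_k)\in K$ for $k\geq1$. Since $\|\mathrm Q_kg(t)\|\le C(t-\tau_k)^{\alpha-1/q}\|g\|_q$, every infinite schedule then forces $\dist(x(t),K)\to0$, however short the impulses are. The same happens for $\alpha=1$.
\end{rem}

\section{Application}\label{application}

We consider a variant of the example in \cite{AMD}, with a bounded nonlinearity and a control acting on a subinterval. Let $T=1$ and, for $\xi\in(0,\pi)$,
\begin{equation}\label{heat}
\left\{
\begin{aligned}
{}^C\mathrm D^\alpha_{0,t}z(t,\xi)&=z_{\xi\xi}(t,\xi)+\chi_{(0,1)}(\xi)u(t,\xi)\\
&\quad+\sin\Big(\int_{-\infty}^0b(\theta)z\big(t-\varsigma(\|z(t)\|)+\theta,\xi\big)\dd\theta\Big),&&t\notin E,\\
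z(t,\xi)&=\int_0^\pi\kappa(t,\xi,y)\cos^2z(t_k^-,y)\dd y,&&t\in(t_k,\tau_k],\\
z(t,0)&=z(t,\pi)=0,&&t\notin E,
\end{aligned}
\right.
\end{equation}
with a bounded continuous history $\psi$. Here $b\in\LL^1(-\infty,0)$, the delay $\varsigma:[0,\infty)\to[0,\infty)$ is continuous, and $\kappa\in\mathrm C([0,1]\times[0,\pi]^2)$.

\smallskip
\noindent\textbf{Step 1:} \emph{The assumptions.} Take $\X=\UU=\LL^p((0,\pi);\mathbb R)$ with $1\le p<\infty$. The Dirichlet heat semigroup is compact, so (H1) holds. Suppose that $x^*\in\LL^{p'}(0,\pi)$ annihilates all vectors $\TT(s)\BB v$. Then
\[
\sum_{j\ge1}e^{-j^2s}\langle x^*,\sin(j\,\cdot)\rangle\sin(j\xi)=0,\qquad s>0,\ \xi\in(0,1).
\]
Letting $s\to\infty$, we find that the coefficients vanish one after another. Hence $x^*=0$, and (H0) holds.

For $x\in\PC$, the function $\rho\mapsto\int_{-\infty}^0b(\theta)x(\rho+\theta)\dd\theta$ is continuous on $(-\infty,T)$, by continuity of translations in $\LL^1$. On $(-\infty,t]$ it depends on $x|_{[0,t]}$ in a Lipschitz way for the supremum norms. Since the sine is bounded and Lipschitz, (H2) follows. The impulses are continuous, and their values form a bounded equicontinuous subset of $\mathrm C([0,\pi])$. So (H3) holds with a set $K$ independent of the schedule.

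\smallskip
\noindent\textbf{Step 2:} \emph{Computation of the Wiener sum.} Suppose that $G$ contains $N$ intervals of length $\ell$ whose left endpoints are at least $d\ge2\ell$ apart. The uniform probability density on their union has energy at most
\[
\frac CN\Big(\ell^{\alpha-1}+\sum_{j=1}^N(jd)^{\alpha-1}\Big)\le C\Big(\frac{\ell^{\alpha-1}}N+(Nd)^{\alpha-1}\Big).
\]
Therefore
\begin{equation}\label{caplow}
\capa(G)\ge c\min\{N\ell^{1-\alpha},(Nd)^{1-\alpha}\}.
\end{equation}
The next two examples concern only the schedule. They apply to \eqref{heat} and to any other system satisfying (H0)--(H3).

\begin{Ex}[Periodic impulses]
Let $d=1/(m+1)$, $\tau_k=kd$ and $t_k=\tau_k-\ell$ for $1\le k\le m$, where $0<\ell\le d/2$. Put $\mu=(m+1)\ell^{1-\alpha}$. At most $a_n/d$ intervals of $F$ meet $\Delta_n$, so $w_n\le\min\{1,\mu a_n^\alpha\}$. If $a_n\ge8d$, then $\Delta_n$ contains at least $a_n/(4d)$ of them, and \eqref{caplow} gives $w_n\ge c\min\{1,\mu a_n^\alpha\}$. Since $\mu^{-1/\alpha}\ge d$, we have $w_n\ge c$ whenever $a_n\ge8\mu^{-1/\alpha}$. Consequently
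\[
c\log(2+\mu)\le1+W\le C\log(2+\mu).
\]
By Remark \ref{uniform}, a family of such schedules can be overcome at bounded cost if and only if $m\ell^{1-\alpha}$ is bounded. Thus the cost can diverge while the total duration $m\ell$ of the impulses tends to zero. It can also stay bounded while the length of the longest impulse-free interval tends to zero.
\end{Ex}

\begin{Ex}[A critical order]
Fix $\lambda\ge2$, and let $\tau_k=1-\frac1{k+1}$ and $\tau_k-t_k=\frac12(k+1)^{-\lambda}$ for all $k\ge1$. With $N=2^n$, the set $F_n$ consists of $N$ intervals. Their lengths lie between $\frac12(2N)^{-\lambda}$ and $N^{-\lambda}$, and their left endpoints are at least $(2N)^{-2}$ apart. By subadditivity and \eqref{caplow}, $w_n$ is comparable to $\min\{1,N^{1-(\lambda-1)(1-\alpha)}\}$, up to factors depending on $\alpha$ and $\lambda$. By Theorem \ref{main}, the system is approximately controllable if and only if
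\[
\alpha<\frac{\lambda-2}{\lambda-1}.
\]
\end{Ex}

In finite dimensions, Theorem \ref{cost}(ii) and (iii) show that the cost is exponential in $W$. Our last example shows that the double exponential in Theorem \ref{cost}(i) cannot be avoided in general.

\begin{Ex}[One long impulse]\label{double}
In \eqref{heat}, let $b$, $\kappa$ and $\psi$ vanish, and let $E=(\delta,1-\delta]$ with $0<\delta<\frac12$. Then $W\le1+\log_2(1/\delta)$, and $W\to\infty$ as $\delta\to0$. Before time $\zeta$ the process lies in $[0,\delta)\cup[1-\delta,1)$. The time that it spends in either interval is stochastically dominated by $\sigma_\delta$. So \eqref{tail} with $\lambda=1/\delta$ gives
\[
\PP_0(\zeta>s)\le2\exp\big(1-s/(2\delta^\alpha)\big).
\]
The Dirichlet heat kernel is dominated by the Gaussian kernel, whence $\|\chi_{(2,\pi)}\TT(s)\BB\|\le Ce^{-1/(8s)}$. By \eqref{holder},
\[
\|\chi_{(2,\pi)}Lu\|\le C\|u\|_q\Big(\int_0^\infty e^{-\beta/(8s)-s/(2\delta^\alpha)}\dd s\Big)^{1/\beta}\le C\exp(-c\delta^{-\alpha/2})\|u\|_q.
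\]
For a unit vector $x_T$ supported in $(2,\pi)$, we conclude that
\[
\mathcal C(x_T,\tfrac12)\ge c\exp\big(c\,2^{\alpha W/2}\big).
\]
\end{Ex}

\begin{thebibliography}{99}
\bibitem{AHO} R. Agarwal, S. Hristova and D. O'Regan, Non-instantaneous impulses in Caputo fractional differential equations, \emph{Fract. Calc. Appl. Anal.} \textbf{20} (2017), 595--622.

\bibitem{AMD} S. Arora, M. T. Mohan and J. Dabas, Approximate controllability of fractional order non-instantaneous impulsive functional evolution equations with state-dependent delay in Banach spaces, arXiv:2106.02939.

\bibitem{AMD2} S. Arora, M. T. Mohan and J. Dabas, Approximate controllability of non-instantaneous impulsive fractional evolution equations of order $1<\alpha<2$ with state-dependent delay in Banach spaces, arXiv:2106.15122.

\bibitem{AM} J. A. Asadzade and N. I. Mahmudov, Approximate controllability of linear fractional impulsive evolution equations in Hilbert spaces, arXiv:2406.15114.

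\bibitem{BM} B. Baeumer and M. M. Meerschaert, Stochastic solutions for fractional Cauchy problems, \emph{Fract. Calc. Appl. Anal.} \textbf{4} (2001), 481--500.

\bibitem{BPP} I. Benjamini, R. Pemantle and Y. Peres, Martin capacity for Markov chains, \emph{Ann. Probab.} \textbf{23} (1995), 1332--1346.

\bibitem{Be} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.

\bibitem{CCEM} D. Cardona, S. E. Chorfi, F. Et-tahri and L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933.

\bibitem{CM} D. Cioranescu and F. Murat, A strange term coming from nowhere, in \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997, 45--93.

\bibitem{FZW} M. Fe\v{c}kan, Y. Zhou and J. Wang, On the concept and existence of solution for impulsive fractional differential equations, \emph{Commun. Nonlinear Sci. Numer. Simul.} \textbf{17} (2012), 3050--3060.

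\bibitem{H} J. Hawkes, On the potential theory of subordinators, \emph{Z. Wahrsch. Verw. Gebiete} \textbf{33} (1975), 113--132.

\bibitem{HO} E. Hern\'andez and D. O'Regan, On a new class of abstract impulsive differential equations, \emph{Proc. Amer. Math. Soc.} \textbf{141} (2013), 1641--1649.

\bibitem{LZ} Q. L\"u and E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, \emph{Math. Control Signals Systems} \textbf{28} (2016), Art. 10.

\bibitem{M} N. I. Mahmudov, Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces, \emph{SIAM J. Control Optim.} \textbf{42} (2003), 1604--1622.

\bibitem{Ma} V. G. Maz'ya, Regularity at the boundary of solutions of elliptic equations and conformal mapping, \emph{Dokl. Akad. Nauk SSSR} \textbf{152} (1963), 1297--1300.

\bibitem{Pa} L. Pandolfi, Controllability properties for equations with memory of fractional type, arXiv:1904.03940.

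\bibitem{SSX} X.-B. Shu, L. Shu and F. Xu, A new study on the mild solution for impulsive fractional evolution equations, arXiv:1907.03088.

\bibitem{To} L. Toniazzi, Stochastic classical solutions for space-time fractional evolution equations on a bounded domain, \emph{J. Math. Anal. Appl.} \textbf{469} (2019), 594--622.

\bibitem{Wid} D. V. Widder, \emph{The Laplace Transform}, Princeton University Press, 1941.

\bibitem{Wi} N. Wiener, The Dirichlet problem, \emph{J. Math. and Phys.} \textbf{3} (1924), 127--146.
\end{thebibliography}
\end{document}
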